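\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ham}{Ham}

\title{Pathwise Hellinger Subadditivity\\ and its Applications to Private Learning of Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an $(\eps,\delta)$-differentially private algorithm that learns a Bayesian network with $n$ variables, alphabet size $K$ and in-degree $d$ to total variation distance $\alpha$ from
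\[ \tilde O\Big(\frac{nK^{d+1}}{\alpha^2}+\frac{nK^{d+1}}{\alpha\eps}\Big) \]
samples, in polynomial time for every fixed $d$. The algorithm is given a topological order, but not the parent sets, and the conditional probabilities are arbitrary. We show that the sample complexity is optimal up to logarithmic factors. Thus privacy is essentially free when $\eps\ge\alpha$. To our knowledge, this rate was previously attained only in time exponential in $n$, or for product distributions.

The analysis rests on a pathwise form of the square Hellinger subadditivity of Daskalakis and Pan, which allows different samples to be predicted at different accuracies. The algorithm runs each exponential mechanism twice, and charges a sample only for the disagreement of the two outputs on that sample. The result extends to every autoregressive model whose conditionals come from finite classes and are bounded away from zero and one, with only polylogarithmic dependence on that bound.
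\end{abstract}

\section{Introduction}\label{sec:intro}

Many of the data sets that are most worth modeling describe people. A hospital or a census bureau would like to publish a probabilistic model of its records, from which anyone can draw synthetic data, without exposing any single record. Each record has many attributes, so the model must be high-dimensional, and some structure is needed for it to be learnable at all. Widely used systems for this task fit a graphical model to noisy low-order statistics~\cite{PrivBayes,MMS21}. This paper asks how many records such a fit really requires.

An algorithm $\mathcal A$ that takes $m$ samples is \emph{$(\eps,\delta)$-differentially private}~\cite{DMNS06,DKMMN06} if
\[ \Pr[\mathcal A(S)\in E]\le e^{\eps}\Pr[\mathcal A(S')\in E]+\delta \]
for all events $E$ and all inputs $S,S'$ that differ in one sample. Throughout, $0<\eps\le1$ and $0<\delta\le 1/e$. We say that $\mathcal A$ \emph{learns} a class of distributions to distance $\alpha$ if, on independent samples from any $P$ in the class, it outputs a distribution $Q$ with $\dtv(P,Q)\le\alpha$ with probability at least $2/3$. Privacy must hold on all inputs, whether or not they come from the class. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

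Our class is that of \emph{Bayesian networks}, or Bayes-nets. These are the distributions on $\Sigma^n$, where $|\Sigma|=K\ge2$, of the form
\[ P(x)=\prod_{v=1}^n P(x_v\mid x_{\Pi_v}),\qquad \Pi_v\subseteq\{1,\dots,v-1\},\quad |\Pi_v|\le d . \]
The numbering of the variables is public, and the parent sets $\Pi_v$ need not be.

If computation is free, the private hypothesis selection of Bun, Kamath, Steinke and Wu~\cite{BKSW19} learns this class from
\begin{equation}\label{eq:target}
\tilde O\Big(\frac{nK^{d+1}}{\alpha^2}+\frac{nK^{d+1}}{\alpha\eps}\Big)
\end{equation}
samples, by searching a cover of size exponential in $n$. Kamath, Li, Singhal and Ullman~\cite{KLSU19} reached this rate in polynomial time for binary product distributions, which is the case $d=0$, $K=2$. Singhal~\cite{Singhal24} did so with $\delta=0$. As far as we know, it has remained open whether a polynomial-time algorithm achieves~\eqref{eq:target} once the graph has edges, even for binary variables on a known tree. We show that one does.

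\paragraph{Results and Techniques.}
To see the difficulty, let $K$ and $d$ be constants and let the graph be known. The obvious algorithm adds Gaussian noise of size about $\sqrt n/(\eps m)$ to each cell of the $n$ empirical marginals on the sets $\{v\}\cup\Pi_v$. Adding up the effects of the noise in total variation gives a privacy term of order $n^{3/2}/(\alpha\eps)$.

Daskalakis and Pan~\cite{DP17} met a similar loss in identity testing. They removed it by proving that the \emph{square} Hellinger distance is subadditive over the factors of a Bayes-net, with no lower bound on the probabilities. By their inequality, it suffices to learn each marginal to Hellinger distance $\alpha/\sqrt n$. In a cell of probability $p$ this allows noise of size $\alpha\sqrt{p/n}$. A sample in that cell then suffers a squared privacy loss proportional to $1/p$. Since only a $p$ fraction of the samples lie there, the \emph{average} sample pays the same for every cell, and on average the rate~\eqref{eq:target} is affordable.

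Privacy, however, must hold for every sample. In a product distribution the number of rare cells that a sample occupies is concentrated, which permits the clipping used in~\cite{KLSU19}. In a Bayes-net it need not be. One variable that equals $1$ with probability $10\alpha$ can send a sample into a rare cell at all $n$ nodes. Such samples are too expensive to use at full accuracy and too frequent to ignore. Our solution has three parts.

First, we predict the expensive samples less accurately than the others. This cannot be analyzed in Hellinger distance alone: a constant error on an $\alpha$ fraction of the samples contributes about $\alpha$ to $H^2$, and so certifies only $\dtv=O(\sqrt\alpha)$. We therefore apply subadditivity between stopping times. The resulting bound adds the local square Hellinger errors along each sample path, takes the square root, and only then takes the expectation (Theorem~\ref{thm:path}).

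Second, we must decide which samples are expensive. The cost of a sample depends on the other samples, so it is itself private. We draw each conditional \emph{twice} from an exponential mechanism and publish both draws. The squared difference between the two scores that they give to a sample is a public estimate of its cost. We prove that capping the sum of these estimates is enough for worst-case privacy (Lemma~\ref{lem:meter}).

Third, we fit each conditional in logarithmically many rounds of increasing precision, and a sample leaves a round when its budget for that round is spent. Whether it takes part at node $v$ depends only on its coordinates before $v$ and on what has been published. Removing it therefore does not bias the conditional at $v$.

Our results are as follows.
\begin{itemize}
\item Suppose that the conditional law of each bit of $X$, given the earlier bits, lies in a known finite class $\F_v$. Let $D=1+\sum_v\ln|\F_v|$. Then the law of $X$ can be learned privately from $\tilde O(D/\alpha^2+D/(\alpha\eps))$ samples, up to a factor polylogarithmic in the inverse of the smallest conditional probability. The algorithm searches one $\F_v$ at a time and never searches their product. See Theorem~\ref{thm:general}.
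\item Every Bayes-net can be learned privately from the number of samples in~\eqref{eq:target}, in time $n^{d}$ times a polynomial in that number. The factor $n^d$ disappears if the graph is known. See Theorem~\ref{thm:bayes}. For Markov chains, not even the order of the chain is needed (Corollary~\ref{cor:chain}).
\item For $n\ge 2d$ and $\delta\le\eps$, both terms of~\eqref{eq:target} are necessary, even if the graph is known and time is unbounded. See Theorem~\ref{thm:lower}.
\end{itemize}
Our output is an explicit autoregressive model, which can be sampled and evaluated in polynomial time. It need not have in-degree $d$. We do not treat general graphs with an unknown topological order, or the case $\delta=0$. Running times count real arithmetic, including $\exp$ and $\ln$, at unit cost.

\paragraph{Distributions vs Parameters.}
Zhang, Kamath, Kulkarni and Wu~\cite{ZKKW20} privately learn the structure and the parameters of Markov random fields of bounded width. Roy Chowdhury, Rekatsinas and Jha~\cite{RRJ20} estimate the parameters of a Bayes-net by dividing the privacy budget among the nodes in a data-dependent way. Our guarantee concerns the joint distribution, and our budgets belong to samples. Rare configurations, which may make individual parameters impossible to estimate, are the main case that we have to handle.

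\paragraph{Origins of the Tools.}
Besides~\cite{DP17}, Theorem~\ref{thm:path} is related to the classical bounds on total variation in terms of the Hellinger process~\cite{KLS86}. The exponential mechanism is due to McSherry and Talwar~\cite{MT07}. Retiring a sample when its own budget is spent appears in~\cite{FZ21,KMS21}, and bounding a privacy loss through the realized outputs appears in~\cite{GLMRT10,CL23}. Lemma~\ref{lem:meter} follows these works in spirit, and its proof uses the moment method of R\'enyi privacy~\cite{Mironov17}. What it adds is that the charge tracks the \emph{variance} of a sample's score on the actual data. Clamped likelihood ratios were used for private testing in~\cite{CKMSU19}. Our exponential inequalities are of the kind used for tempered posteriors~\cite{Zhang06}. The lower bound uses the private Assouad method of Acharya, Sun and Zhang~\cite{ASZ21}.

\paragraph{Roadmap.}
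Section~\ref{sec:path} proves the pathwise subadditivity theorem, and Section~\ref{sec:meter} proves the privacy lemma. Section~\ref{sec:learn} gives the algorithm, its analysis and the lower bound.

\section{Localization Along Sample Paths}\label{sec:path}

We work with strings of $N$ bits. Larger alphabets are encoded in Section~\ref{sec:learn}.

\begin{definition}[\textbf{Hellinger}]
The square Hellinger distance between distributions on a finite set is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. For $p\in[0,1]$ write $p[1]=p$ and $p[0]=1-p$. For two Bernoulli distributions we write
\[ h^2(p,q)=1-\sum_{y\in\{0,1\}}\sqrt{p[y]q[y]}=\frac12\sum_{y\in\{0,1\}}\Big(\sqrt{p[y]}-\sqrt{q[y]}\Big)^2 . \]
\end{definition}

We will use the standard inequality $\dtv(P,Q)\le\sqrt{2H^2(P,Q)}$.

\begin{definition}[\textbf{Predictor}]
A \emph{predictor} for bit $v$ is a function $p_v:\{0,1\}^N\to[0,1]$ that depends only on $x_1,\dots,x_{v-1}$. Predictors $p_1,\dots,p_N$ define the distribution $P(x)=\prod_v p_v(x)[x_v]$.
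\end{definition}

We start with the form of subadditivity that we need. Its proof is the central step in the proof of~\cite[Theorem 2.1]{DP17}: the geometric mean of the two laws of the past is bounded by their arithmetic mean.

\begin{lemma}[\textbf{Subadditivity}]\label{lem:sub}
If $R$ and $Q$ have predictors $r_v$ and $q_v$, then
\[ H^2(R,Q)\le\max_x\sum_v h^2(r_v(x),q_v(x)). \]
\end{lemma}
\begin{proof}
Let $B_v=\sum_{y\in\{0,1\}^v}\sqrt{R(y)Q(y)}$, where $R(y)$ and $Q(y)$ are the probabilities of the prefix $y$. Then
\[ B_{v-1}-B_v=\sum_{y\in\{0,1\}^{v-1}}\sqrt{R(y)Q(y)}\;h^2(r_v(y),q_v(y))\le \E_{x\sim (R+Q)/2}\,h^2(r_v(x),q_v(x)). \]
Sum over $v$, using $B_0=1$ and $B_N=1-H^2(R,Q)$.
\end{proof}

In our application, each local error has a small part, measured in total variation, and a main part, measured in Hellinger distance. The next theorem treats both.

\begin{theorem}[\textbf{Pathwise Subadditivity}]\label{thm:path}
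Let $P,R,Q$ have predictors $p_v,r_v,q_v$, and put
\[ T(x)=\sum_v|p_v(x)-r_v(x)|,\qquad A(x)=\sum_v h^2(r_v(x),q_v(x)). \]
Then
\[ \dtv(P,Q)\le \E_{x\sim P}\Big[\,14\min\{1,T(x)\}+6\min\{1,\sqrt{A(x)}\}\,\Big]. \]
\end{theorem}
\begin{proof}
Let $T_v$ and $A_v$ be the sums of the first $v$ terms of $T$ and $A$. They depend only on $x_1,\dots,x_{v-1}$.

We first compare $P$ and $R$. Generate $X\sim P$ and $Y\sim R$ bit by bit, using an optimal coupling as long as they agree. If $X\neq Y$, then either $T(X)>1$, or the first disagreement occurs at some $v$ with $T_v(X)\le1$. Hence
\begin{equation}\label{eq:PR}
\dtv(P,R)\le \Pr_P[T>1]+\E_P\sum_v\one\{T_v\le1\}\,|p_v-r_v|\le 2\,\E_P\min\{1,T\}.
\end{equation}

We next compare $R$ and $Q$. For $b>0$, let $Q_b$ be the distribution whose $v$-th predictor is $r_v(x)$ if $A_v(x)\le b$, and $q_v(x)$ otherwise. The space is finite, so $Q_b=Q$ for all sufficiently small $b$. Also $\dtv(R,Q_1)\le\Pr_R[A>1]$.

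Fix $b$, and let $\mathcal Y$ be the set of prefixes $(x_1,\dots,x_{v-1})$, over all $v$, such that $A_{v-1}\le b<A_v$. The distributions $R$, $Q_b$ and $Q_{4b}$ give the same probability to every string with no prefix in $\mathcal Y$. They also give the same probability to every prefix in $\mathcal Y$, and these prefixes have total probability $\Pr_R[A>b]$.

Condition on one such prefix. The predictors of $Q_b$ and $Q_{4b}$ differ only at steps with $A_v\le4b$, where they equal $q_v$ and $r_v$. Along every path, their square Hellinger distances therefore sum to at most $4b$. By Lemma~\ref{lem:sub}, the two conditional laws are within total variation distance $\sqrt{8b}$. Thus
\[ \dtv(Q_b,Q_{4b})\le\sqrt{8b}\,\Pr_R[A>b]. \]
Summing over $b=4^{-k}$ for $k\ge1$ gives
\begin{align*}
\dtv(R,Q)&\le\E_R\Big[\one\{A>1\}+\sqrt8\sum_{k\ge1}2^{-k}\one\{2^{-k}<\sqrt A\}\Big]\\
&\le\E_R\Big[\one\{A>1\}+\sqrt8\min\{1,2\sqrt A\}\Big]\le6\,\E_R\min\{1,\sqrt A\}.
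\end{align*}
Replacing $\E_R$ by $\E_P$ costs at most $6\,\dtv(P,R)$. So $\dtv(P,Q)\le7\,\dtv(P,R)+6\,\E_P\min\{1,\sqrt A\}$, and~\eqref{eq:PR} finishes the proof.
\end{proof}

\section{Metering Privacy With Two Draws}\label{sec:meter}

This section shows how to pay for a long sequence of exponential mechanisms one sample at a time. We denote the samples by $x^1,\dots,x^m$.

\begin{definition}[\textbf{Metered Algorithm}]
Consider an algorithm with a fixed number of steps. Step $t$ has a finite set $\F_t$ and a real \emph{score} $s_t(f,x)$, defined for $f\in\F_t$ and every possible sample $x$. Both are determined by the outputs of the earlier steps. The algorithm outputs two independent draws $f_t,f'_t$ from the distribution on $\F_t$ proportional to
\[ \exp\Big(\sum_{i=1}^m s_t(f,x^i)\Big). \]
The \emph{transcript} is the list of all outputs. The \emph{charge} to $x$ at step $t$ is
\[ c_t(x)=\big(s_t(f_t,x)-s_t(f'_t,x)\big)^2 . \]
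The algorithm is \emph{$\lambda$-metered} if $\sum_t c_t(x)\le\lambda^2$ for every transcript and every $x$.
\end{definition}

The score of $x$ may have a range comparable to $\lambda$ at every step. Only the two values that are actually drawn count towards its budget.

\begin{lemma}[\textbf{Metering}]\label{lem:meter}
If $\lambda=\eps/(24\ln(1/\delta))$, then every $\lambda$-metered algorithm is $(\eps,\delta)$-differentially private.
\end{lemma}
\begin{proof}
Let $S$ and $S'$ consist of a common list $S_0$ together with $x$ and $x'$ respectively. Write $\E_0$ for the expectation over the transcript of the algorithm run on $S_0$. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of the transcript under $S$ and $S'$, relative to $S_0$. We claim that
\begin{equation}\label{eq:moment}
\E_0\,\Lambda^{\theta}\le e\qquad\text{for all real $\theta$ with }1\le|\theta|\le\frac1{4\lambda}.
\end{equation}

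Fix a step and the transcript before it. Let $\pi$ be the law of one draw under $S_0$, and let $s(f)$ be the score of $x$. Every pair of draws is possible, so the range of $s$ has length at most $\lambda$. Put $\xi=s-\E_\pi s$ and $\sigma^2=\E_\pi\xi^2\le\lambda^2$. The likelihood ratio of one draw is $\ell=e^{\xi}/\E_\pi e^\xi$, and $|\ln\ell|\le\lambda$.

The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives $\E_\pi e^{\theta\xi}\le e^{\theta^2\sigma^2}$. Together with Jensen's inequality it also gives $1\le\E_\pi e^\xi\le e^{\sigma^2}$. Hence $\E_\pi\ell^\theta\le e^{2\theta^2\sigma^2}$.

For independent $f,f'\sim\pi$, let $W=(\ell(f)\ell(f'))^\theta$ and $c=(s(f)-s(f'))^2$. Then
\[ \E W\le e^{4\theta^2\sigma^2}\le1+8\theta^2\sigma^2,\qquad W\ge e^{-1/2}\ge\tfrac12,\qquad \E c=2\sigma^2,\qquad 16\theta^2c\le1 . \]
Since $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
\[ \E\big[We^{-16\theta^2c}\big]\le\E W-8\theta^2\,\E[Wc]\le1+8\theta^2\sigma^2-8\theta^2\sigma^2=1 . \]
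Applying this at each step in turn gives $\E_0[\Lambda^\theta\exp(-16\theta^2\sum_tc_t(x))]\le1$. As $16\theta^2\sum_tc_t(x)\le1$ always, \eqref{eq:moment} follows. The same bound holds for $\Lambda'$.

Now take $\kappa=1/(8\lambda)=3\ln(1/\delta)/\eps\ge3$. Markov's inequality and Cauchy--Schwarz give
\begin{align*}
\Pr_S[\Lambda/\Lambda'>e^\eps]&\le e^{-(\kappa-1)\eps}\,\E_0\big[\Lambda^\kappa(\Lambda')^{1-\kappa}\big]\\
&\le e^{-(\kappa-1)\eps}\sqrt{\E_0\Lambda^{2\kappa}\cdot\E_0(\Lambda')^{2-2\kappa}}\;\le\; e\,\delta^2\;\le\;\delta .
\end{align*}
This implies $(\eps,\delta)$-differential privacy.
\end{proof}

\section{Applications to Private Learning}\label{sec:learn}

We now combine the two tools. Write $\logit q=\ln(q/(1-q))$. For $g\in(0,1)$ and $\tau>0$, define the closed interval
\[ I(g,\tau)=\{q\in(0,1):|\logit q-\logit g|\le\tau\}. \]
To \emph{clamp} a number to an interval is to replace it by the nearest point of the interval. We will use the identity
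\begin{equation}\label{eq:logit}
|\logit q-\logit g|=\Big|\ln\frac{q[1]}{g[1]}\Big|+\Big|\ln\frac{q[0]}{g[0]}\Big| .
\end{equation}

The following lemma says that the logarithmic score still favors the truth after clamping, and that clamping near a good estimate moves the truth very little.

\begin{lemma}[\textbf{Clamping}]\label{lem:clamp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r$ be the clamp of $p$ to a closed interval $I\subset(0,1)$, and let $g\in I$. Let $Y\sim{\rm Bernoulli}(p)$ and $u=\ln(g[Y]/r[Y])$. Then
\[ \E\exp\Big(\frac u2+h^2(r,g)\Big)\le1\qquad\text{and}\qquad\E\exp\Big(\frac u2+\frac{u^2}{8+4|u|}\Big)\le1 . \]
\item[(b)] For $q,g\in(0,1)$, we have $\dist(q,I(g,\tau))\le2(1+8/\tau)\,h^2(q,g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $s>0$, the function $t\mapsto t(g/r)^s+(1-t)((1-g)/(1-r))^s$ is affine, and its slope has the sign of $g-r$. Since $(p-r)(g-r)\le0$, its value at $p$ is at most its value at $r$. Taking $s=1/2$ and $s=1$ gives
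\[ \E e^{u/2}\le1-h^2(r,g),\qquad \E e^u\le1 . \]
The first of these proves the first claim. By the second, $\E[e^{u/2}\cosh(u/2)]=(1+\E e^u)/2\le1$. Integrating $\tanh t\ge t/(1+t)$, valid for $t\ge0$, gives $\ln\cosh t\ge t^2/(2+2|t|)$. With $t=u/2$ this proves the second claim.

(b) We may assume $q\notin I(g,\tau)$. By~\eqref{eq:logit}, some $y$ has $|\ln(q[y]/g[y])|>\tau/2$. For this $y$,
\[ |q-g|=\Big(\sqrt{q[y]}-\sqrt{g[y]}\Big)^2\,\frac{\sqrt{q[y]}+\sqrt{g[y]}}{\big|\sqrt{q[y]}-\sqrt{g[y]}\big|}\le2h^2(q,g)\coth(\tau/8). \]
Finally, $\dist(q,I(g,\tau))\le|q-g|$ and $\coth t\le1+1/t$.
\end{proof}

\paragraph{The Algorithm.}
For each $v\le N$ we are given a finite nonempty family $\F_v$ of predictors for bit $v$, possibly with repetitions. All their values have logits in $[-L,L]$, where $L\ge1$. Let $\lambda=\eps/(24\ln(1/\delta))$, and let $J$ be the least positive integer with $2^{J-1}\lambda/\sqrt{2J}\ge L$. Thus $J=O(\log(L/\lambda))$. For $1\le j\le J$ set
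\[ \eta=\frac{\lambda}{\sqrt{2J}},\qquad \beta_j=2^{j-J-1},\qquad \tau_j=\frac{\eta}{2\beta_j}. \]
Then $\beta_j\le\beta_J=1/2$, and the minimality of $J$ gives $L\le\tau_1\le2L$.

The algorithm has one step for each pair $(v,j)$, in lexicographic order. We call $j$ the \emph{round}. Step $(v,j)$ draws $f_{v,j},f'_{v,j}\in\F_v$ as in Section~\ref{sec:meter}, with charge $c_{v,j}$. Its score is defined through the following functions of $x\in\{0,1\}^N$.
\begin{enumerate}
\item The \emph{depth} $k_v(x)$ is the largest $k\in\{0,\dots,J\}$ such that
\[ \sum_{w<v}c_{w,j}(x)\le\eta^2\qquad\text{for all }1\le j\le k. \]
\item Start from $g_{v,0}(x)=1/2$. For a predictor $f$, let $[f]_{v,j}(x)$ be the clamp of $f(x)$ to the interval $I(g_{v,j-1}(x),\tau_j)$.
\item The score is
\[ s_{v,j}(f,x)=\one\{j\le k_v(x)\}\;\beta_j\,\ln\big([f]_{v,j}(x)[x_v]\big). \]
\item After the draws, set $g_{v,j}=[f_{v,j}]_{v,j}$ and $g'_{v,j}=[f'_{v,j}]_{v,j}$.
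\end{enumerate}
For a fixed transcript, induction shows that $k_v$, $g_{v,j}$ and $g'_{v,j}$ depend only on $x_1,\dots,x_{v-1}$. The output is the distribution $Q$ with predictors
\[ q_v(x)=g_{v,k_v(x)}(x). \]
It is described by the transcript. Sampling from $Q$, or evaluating $Q(x)$, takes $O(NJ)$ arithmetic operations and evaluations of predictors.

\begin{theorem}[Private Learning of \textbf{Autoregressive Models}]\label{thm:general}
The algorithm is $(\eps,\delta)$-differentially private. Let $0<\zeta<1$, and put
\[ D=1+\sum_v\ln|\F_v|,\qquad\Delta=2JD+\ln(6J/\zeta). \]
Suppose that the samples are drawn independently from a distribution $P$ with predictors $p_v\in\F_v$. Then, with probability at least $1-\zeta$,
\[ \dtv(P,Q)=O\Big(\sqrt{\frac\Delta m}+\frac{(L+J)\sqrt J\,\Delta\ln(1/\delta)}{\eps\, m}\Big), \]
where the implied constant is absolute.
\end{theorem}
\begin{proof}
\emph{Privacy.} By~\eqref{eq:logit}, $\ln q[y]$ varies by at most $2\tau_j$ as $q$ ranges over an interval $I(g,\tau_j)$. So every charge is at most $(2\beta_j\tau_j)^2=\eta^2$. Once the round-$j$ charges to $x$ exceed $\eta^2$ in total, all its later round-$j$ scores are zero. The total charge is therefore at most $2\eta^2$ per round, and at most $2J\eta^2=\lambda^2$ overall. Lemma~\ref{lem:meter} applies.

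\medskip\noindent\emph{The quantity to be bounded.}
Fix any transcript $\omega$. Let $r_{v,0}=1/2$, and let $r_{v,j}=[p_v]_{v,j}$ be the clamped truth. Since $\tau_1\ge L$, we have $r_{v,1}=p_v$. Apply Theorem~\ref{thm:path} with the predictors $r_v(x)=r_{v,k_v(x)}(x)$. It gives
\[ \dtv(P,Q)\le\E_P\,\Phi_\omega,\qquad\text{where }\Phi_\omega=14\min\{1,T\}+6\min\{1,\sqrt A\}\in[0,20]. \]
We will bound the average of $\Phi_\omega$ over the samples. For $j\ge1$ define
\[ a_{v,j}(x)=\one\{j\le k_v(x)\}\,h^2(r_{v,j}(x),g_{v,j}(x)),\qquad
u_{v,j}(x)=\one\{j\le k_v(x)\}\ln\frac{g_{v,j}(x)[x_v]}{r_{v,j}(x)[x_v]}, \]
and define $u'_{v,j}$ in the same way from $g'_{v,j}$. Then $|u_{v,j}|,|u'_{v,j}|\le2\tau_j$, and $c_{v,j}=\beta_j^2(u_{v,j}-u'_{v,j})^2$. In sums over $i$ and $v$ below, all functions are evaluated at $x^i$.

\medskip\noindent\emph{The good event.}
Keep $\omega$ fixed, so that it does not depend on the samples. Given the bits of a sample before $v$, the quantities $k_v$, $r_{v,j}$, $g_{v,j}$ and $g'_{v,j}$ are determined, and bit $v$ is Bernoulli with mean $p_v$. We may thus apply Lemma~\ref{lem:clamp}(a) to each bit of each sample in turn. By Markov's inequality, for each $j$, each of
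\begin{align}
\sum_{i,v}\Big(\frac{u_{v,j}}2+a_{v,j}\Big)&\le\Delta,\label{eq:e1}\\
\sum_{i,v}\Big(\frac{u_{v,j}}2+\frac{u_{v,j}^2}{8(1+\tau_j)}\Big)&\le\Delta\label{eq:e2}
\end{align}
fails with probability at most $e^{-\Delta}$. So does~\eqref{eq:e2} with $u'$ in place of $u$. By Hoeffding's inequality, so does
\begin{equation}\label{eq:e3}
\E_P\,\Phi_\omega\le\frac1m\sum_i\Phi_\omega(x^i)+20\sqrt{\Delta/m}.
\end{equation}
There are at most $e^{2JD}$ transcripts. Except with probability $(3J+1)e^{2JD-\Delta}$, these inequalities hold for all of them, and in particular for the one that the algorithm produces.

Next fix the samples and consider the randomness of the algorithm. Let $S_{v,j}(f)=\sum_is_{v,j}(f,x^i)$. Then
\[ S_{v,j}(p_v)-S_{v,j}(f_{v,j})=-\beta_j\sum_iu_{v,j}(x^i). \]
Given the earlier steps, and because $p_v\in\F_v$,
\[ \E\exp\big(S_{v,j}(p_v)-S_{v,j}(f_{v,j})\big)=\frac{|\F_v|\,e^{S_{v,j}(p_v)}}{\sum_{f\in\F_v}e^{S_{v,j}(f)}}\le|\F_v| . \]
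Multiplying over $v$ and applying Markov's inequality, we get
\begin{equation}\label{eq:e4}
-\sum_{i,v}u_{v,j}\le\Delta/\beta_j
\end{equation}
except with probability $e^{D-\Delta}$, and likewise for $u'$. The total failure probability is at most $(5J+1)e^{2JD-\Delta}\le\zeta$. From now on we assume that none of these failures occurs.

\medskip\noindent\emph{Errors and charges in one round.}
Combining~\eqref{eq:e1}, \eqref{eq:e2} and~\eqref{eq:e4}, and using $\beta_j\le1/2$, gives
\begin{equation}\label{eq:err}
\sum_{i,v}a_{v,j}\le\frac\Delta{\beta_j},\qquad\sum_{i,v}u_{v,j}^2\le\frac{8(1+\tau_j)\Delta}{\beta_j},
\end{equation}
and the second bound also holds for $u'$. Hence $\sum_{i,v}c_{v,j}\le32(1+\tau_j)\beta_j\Delta$. Say that a sample \emph{exhausts} round $j$ if its round-$j$ charges sum to more than $\eta^2$. The number $m_j$ of such samples satisfies
\begin{equation}\label{eq:count}
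m_j\le32(1+\tau_j)\beta_j\Delta/\eta^2 .
\end{equation}
If $k_v(x^i)=k<J$ for some $v$, then $x^i$ exhausts round $k+1$.

\medskip\noindent\emph{The Hellinger part.}
Write $A=\sum_{k=1}^JA^{(k)}$, where $A^{(k)}(x)$ is the sum of $a_{v,k}(x)$ over those $v$ with $k_v(x)=k$. Depth $0$ contributes nothing, since $r_{v,0}=g_{v,0}$. For $k<J$, at most $m_{k+1}$ samples have $A^{(k)}>0$. So Cauchy--Schwarz, \eqref{eq:err} and~\eqref{eq:count} give
\[ \sum_i\sqrt{A^{(k)}(x^i)}\le\sqrt{m_{k+1}\cdot\frac\Delta{\beta_k}}\le8\sqrt{1+\tau_{k+1}}\,\frac\Delta\eta\le 8(1+\tau_{k+1})\frac\Delta\eta . \]
Here $\beta_k$ has cancelled: a coarse round has a large total error, but few samples are predicted from it. For $k=J$, the same argument over all $m$ samples gives the bound $\sqrt{2m\Delta}$. Since $\sum_{k\ge1}\tau_{k+1}\le\tau_1\le2L$,
\begin{equation}\label{eq:A}
\sum_i\sqrt{A(x^i)}\le\sqrt{2m\Delta}+8(J+2L)\Delta/\eta .
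\end{equation}

\medskip\noindent\emph{The total variation part.}
The number $|p_v-r_{v,j+1}|$ is the distance from $p_v$ to $I(g_{v,j},\tau_{j+1})$. By the triangle inequality and Lemma~\ref{lem:clamp}(b),
\[ |p_v-r_{v,j+1}|\le|p_v-r_{v,j}|+2(1+16/\tau_j)\,h^2(r_{v,j},g_{v,j}). \]
Recall that $r_{v,1}=p_v$. A sample $x$ that does not exhaust round $1$ has $k_v(x)\ge1$ for all $v$, and so
\[ T(x)\le\sum_v\sum_{j=1}^J2(1+16/\tau_j)\,a_{v,j}(x). \]
The other samples number $m_1\le32\Delta/\eta$, by~\eqref{eq:count} and because $(1+\tau_1)\beta_1\le2\tau_1\beta_1=\eta$. Using~\eqref{eq:err} and $1/\beta_j=2\tau_j/\eta$, we conclude that
\begin{equation}\label{eq:T}
\sum_i\min\{1,T(x^i)\}\le\frac{32\Delta}\eta+\frac{4\Delta}\eta\sum_{j=1}^J(\tau_j+16)\le(32+16L+64J)\frac\Delta\eta .
\end{equation}

Substituting~\eqref{eq:A} and~\eqref{eq:T} into~\eqref{eq:e3} gives
\[ \dtv(P,Q)=O\Big(\sqrt{\frac{\Delta}{m}}+\frac{(L+J)\Delta}{\eta m}\Big). \]
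As $1/\eta=24\sqrt{2J}\ln(1/\delta)/\eps$, the theorem follows.
\end{proof}

For Bayes-nets the classes $\F_v$ are exponentially large in $K^d$. The scores, however, split over the rows of a conditional probability table, so the draws can still be made quickly.

\begin{theorem}[Private Learning of \textbf{Bayes-nets}]\label{thm:bayes}
There is an $(\eps,\delta)$-differentially private algorithm that learns the Bayes-nets on $\Sigma^n$ with in-degree at most $d$, a known topological order and unknown parent sets, to distance $\alpha$, from
\[ m=\tilde O\Big(\frac{nK^{d+1}}{\alpha^2}+\frac{nK^{d+1}}{\alpha\eps}\Big) \]
samples. It runs in time $n^d\cdot{\rm poly}(m)$, or ${\rm poly}(m)$ if the parent sets are known. Its output can be sampled and evaluated in time ${\rm poly}(m)$.
\end{theorem}
\begin{proof}
Encode each symbol by a block of $b=\lceil\log_2K\rceil$ bits, so that $N=nb$. Let $M=20mN$ and $\Gamma=\{1/M,2/M,\dots,(M-1)/M\}$. For the $t$-th bit of block $v$, the class has one predictor for each choice of
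\begin{itemize}
\item a set $\Pi\subseteq\{1,\dots,v-1\}$ with $|\Pi|\le d$, and
\item a table with entries in $\Gamma$, which has one row for each value of the symbols $x_\Pi$ and of the first $t-1$ bits of block $v$.
\end{itemize}
A parent block that encodes no symbol is read as some fixed symbol. There are at most $n^d$ sets $\Pi$, and at most $K^d2^{t-1}$ rows. We may therefore take $L=\ln M$, and
\[ D\le1+n\big(bd\ln n+2K^{d+1}\ln M\big)=O(nK^{d+1}\ln M). \]
Run the algorithm of Theorem~\ref{thm:general}. It is private on every input.

\medskip\noindent\emph{Accuracy.}
Round each true conditional probability of a bit to $\Gamma$, choosing it arbitrarily where it is undefined. This gives a distribution $\tilde P$ whose predictors lie in our classes. A bit-by-bit coupling shows that $\dtv(P,\tilde P)\le N/M=1/(20m)$. So $m$ samples from $P$ and $m$ samples from $\tilde P$ can be coupled to coincide with probability $19/20$.

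Apply Theorem~\ref{thm:general} to $\tilde P$ with $\zeta=1/4$. The quantities $L$, $J$ and $\Delta/(nK^{d+1})$ are polylogarithmic in $m$, $N$, $1/\eps$ and $1/\delta$. Hence some $m$ of the stated order gives $\dtv(\tilde P,Q)\le\alpha/2$ and $1/(20m)\le\alpha/2$. The success probability is at least $1-1/4-1/20>2/3$.

The distribution $Q$ may give mass to strings that encode nothing. To remove it, force the next bit whenever only one of its values extends to a valid encoding. This does not decrease the probability of any valid string. Since $P$ is supported on valid strings, it does not increase $\dtv(P,Q)=\sum_x(P(x)-Q(x))_+$.

\medskip\noindent\emph{Running time.}
Fix a step and a set $\Pi$. The score of a sample depends on the table only through the entry in that sample's row. For a row $\rho$ and $\gamma\in\Gamma$, let $w(\rho,\gamma)$ be the exponential of the total score of the samples in row $\rho$ when the entry is $\gamma$. The total weight of all predictors with set $\Pi$ is then
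\[ Z_\Pi=\prod_\rho\sum_{\gamma\in\Gamma}w(\rho,\gamma). \]
It can be computed in $O((m+K^{d+1})M)$ operations once the samples are assigned to rows. To make a draw, choose $\Pi$ with probability proportional to $Z_\Pi$. Then choose the entries independently, with probabilities proportional to $w(\rho,\cdot)$. There are $NJ$ steps. If the parent sets are known, we use only the true $\Pi$ at each step.
\end{proof}

The dependent sets of~\cite[Section 3]{DP17} show that for some unknown trees every order will do.

\begin{corollary}[\textbf{Unknown Chains}]\label{cor:chain}
Distributions on $\Sigma^n$ that factorize over an unknown tree with at most $\ell$ leaves can be learned privately from $m=\tilde O\big(nK^{\ell+1}(\alpha^{-2}+(\alpha\eps)^{-1})\big)$ samples, in time $n^\ell\cdot{\rm poly}(m)$. The case $\ell=2$ covers Markov chains whose order is unknown.
\end{corollary}
\begin{proof}
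Number the nodes arbitrarily. Let $\Pi_v$ consist of the nodes $u<v$ such that the path from $u$ to $v$ has no interior node smaller than $v$. This set separates $v$ from the other earlier nodes, so the distribution is a Bayes-net with parent sets $\Pi_v$. Root the tree at $v$. No member of $\Pi_v$ is an ancestor of another, so their subtrees are disjoint. Each contains a leaf, and hence $|\Pi_v|\le\ell$. Apply Theorem~\ref{thm:bayes}.
\end{proof}

Finally, we show that Theorem~\ref{thm:bayes} is tight.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $n>d$, let $\alpha\le1/300$, and put $D_0=(n-d)(K-1)K^d$. There is a fixed graph of in-degree $d$ such that every $(\eps,\delta)$-differentially private algorithm that learns the Bayes-nets on it to distance $\alpha$ needs
\[ m=\Omega\Big(\frac{D_0}{\alpha^2}+\frac{D_0}{\alpha(\eps+\delta)}\Big) \]
samples.
\end{theorem}
\begin{proof}
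Let $\Sigma=\{0,\dots,K-1\}$ and $\gamma=300\alpha\le1$. The first $d$ variables are independent and uniform, and they are the parents of all the others. Index the coordinates of $z\in\{\pm1\}^{D_0}$ by triples $(v,a,b)$ with $v>d$, $a\in\Sigma^d$ and $b\in\Sigma\setminus\{0\}$. Define $P_z$ by taking $P_z(x_v=b\mid a)$ proportional to
\[ w_z(v,a,0)=1,\qquad w_z(v,a,b)=\frac{1+\gamma z_{v,a,b}}{2(n-d)(K-1)}\quad(b\ne0). \]
In the sums below, $v>d$ and $b\neq0$.

\medskip\noindent\emph{Distant parameters give distant distributions.}
Fix $a$, and note that $\sum_{v,b}w_z(v,a,b)\le1$. Let $\pi_z$ be the probability, given $a$, that all the children are $0$. Then $\pi_z\ge1/e$. The outcome in which $x_v=b$ and all other children are $0$ has conditional probability $\pi_zw_z(v,a,b)$. So the $\ell_1$ distance between the conditional laws of $P_z$ and $P_{z'}$ is at least
\[ |\pi_z-\pi_{z'}|+\sum_{v,b}\big|\pi_zw_z(v,a,b)-\pi_{z'}w_{z'}(v,a,b)\big|\ge\pi_z\sum_{v,b}\big|w_z(v,a,b)-w_{z'}(v,a,b)\big| . \]
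Averaging over $a$, and writing $\Ham$ for Hamming distance, we get
\begin{equation}\label{eq:sep}
\dtv(P_z,P_{z'})\ge\frac{\gamma\,\Ham(z,z')}{2eD_0}.
\end{equation}
Given the output $Q$ of the learner, let $\hat z$ minimize $\dtv(P_{\hat z},Q)$. With probability at least $2/3$ we have $\dtv(P_{\hat z},P_z)\le2\alpha$. By~\eqref{eq:sep},
\begin{equation}\label{eq:ham}
\E\,\Ham(\hat z,z)\le\Big(\frac13+\frac{4e}{300}\Big)D_0<\frac38D_0 .
\end{equation}

\medskip\noindent\emph{Adjacent parameters are hard to tell apart.}
Suppose that $z$ and $z'$ differ in one coordinate. Then one weight changes, by $\gamma/((n-d)(K-1))$. It lies in a row that occurs with probability $K^{-d}$ and has total weight at least $1$. Hence $\dtv(P_z,P_{z'})\le\gamma/D_0$. Normalizing vectors of Euclidean length at least $1$ does not increase their distance. Applying this to the square roots of the weights gives
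\[ H^2(P_z,P_{z'})\le\frac{(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2}{4D_0}\le\frac{\gamma^2}{2D_0}. \]
By subadditivity over independent samples, the laws of the learner's output under $z$ and $z'$ are within total variation distance $\gamma\sqrt{m/D_0}$.

They are also within $(\eps+\delta)m\gamma/D_0$. Indeed, the two inputs can be coupled so that they differ in at most $m\gamma/D_0$ samples in expectation. By privacy, changing one sample moves the law of the output by at most $1-e^{-\eps}+\delta\le\eps+\delta$.

Suppose that either bound is at most $1/4$. Then, for uniformly random $z$, each coordinate of $\hat z$ is wrong with probability at least $3/8$, which contradicts~\eqref{eq:ham}. Therefore $m>D_0/(16\gamma^2)$ and $m>D_0/(4\gamma(\eps+\delta))$.
\end{proof}

\end{document}
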